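# A short proof of a corrected oracle property for the nonnegative adaptive elastic-net

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Li, Yang and Yang (2019) state that the nonnegative adaptive elastic-net with marginal regression weights is selection consistent and asymptotically normal in high-dimensional Gaussian linear models. We show by counterexample that both statements are false as published, and we give a short, self-contained proof of a corrected version. We keep their partial orthogonality, eigenvalue, signal, growth and ridge conditions, and replace only their rule for the $\ell_1$ tuning parameter. Selection is consistent when this parameter lies between two explicit bounds, neither of which can be improved in order in general. Given consistent selection, asymptotic normality in all directions holds if and only if an explicit bias term tends to zero. The selection proof consists of one inequality applied twice.

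**KEYWORDS** Adaptive elastic-net; nonnegative estimation; oracle property; partial orthogonality; counterexample

## 1. Introduction

We work with the regression model
$$y=X\beta^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$
where $X=(x_1,\dots,x_p)$ is a deterministic $n\times p$ matrix, $\sigma>0$ is fixed, and $\beta^*$ is sparse with nonnegative entries. The design, the coefficients and the dimension may change with $n$.

The lasso of Tibshirani (1996) was given a ridge term by Zou and Hastie (2005) and data-dependent weights by Zou (2006). Zou and Zhang (2009) combined the two and obtained the oracle property of Fan and Li (2001) for well-conditioned designs with $p<n$. Huang et al. (2008) treated the adaptive lasso with $p\gg n$, using marginal regression weights under partial orthogonality. Yang and Wu (2016) studied a nonnegative adaptive lasso. Li, Yang and Yang (2019), henceforth LYY, then introduced the nonnegative adaptive elastic-net. Their main result is its oracle property, stated as selection consistency (their Theorem 2) and asymptotic normality (their Theorem 3).

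The standard route to such results is to solve the problem on the true support and check that the solution is optimal for the full problem. See Zhao and Yu (2006) and Wainwright (2006) for the lasso, Huang et al. (2008), Zhang et al. (2008) and Zhou et al. (2009) for adaptive weights, and Slawski and Hein (2013) and Itoh et al. (2015) for nonnegative coefficients. We follow this route too. When $p>n$, it usually involves two noise calculations, one for the active coefficients and one for the projected inactive columns, together with an irrepresentable-type condition. With marginal weights, Huang et al. and LYY use a further theorem to supply that condition.

This paper makes three points. First, **the two theorems of LYY are false as stated, so they cannot be proved at their published strength.** Our counterexamples satisfy all of their hypotheses. Second, both conclusions hold once their rule for the $\ell_1$ tuning parameter is replaced by conditions (D1) and (D3) below, with all other hypotheses unchanged. Third, the proof of the corrected result is shorter than the usual argument. A single inequality handles both the active and the inactive variables. No projected noise, irrepresentable condition or preliminary theorem on the weights is needed, and one expansion of the objective gives both optimality and uniqueness.

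Sec. 2 defines the estimator, and Sec. 3 states the results. The counterexamples are constructed in Sec. 4, and Sec. 5 concludes. The Appendix contains the proofs.

## 2. Methodology

The columns of $X$ are centered and satisfy $\|x_j\|^2=n$, where $\|\cdot\|$ is the Euclidean norm. Centering $y$ therefore has no effect on what follows. Put
$$C=X^TX/n,\qquad g=C\beta^*,\qquad u=X^T\varepsilon/n,\qquad z=X^Ty/n=g+u.$$
The marginal regression weights are $\omega_j=1/|z_j|$, which are finite almost surely. For $\lambda_1>0$ and $\lambda_2\ge0$, the estimator of LYY is
$$\hat\beta=\Big(1+\frac{\lambda_2}{n}\Big)\operatorname*{arg\,min}_{\beta\succeq0}\Big\{\|y-X\beta\|^2+\lambda_2\|\beta\|^2+\lambda_1\omega^T\beta\Big\},\tag{2}$$
where $\succeq$ and $\succ$ are read coordinatewise. If there are several minimizers, any measurable choice may be used. With $\mu=\lambda_1/(2n)$ and $\nu=\lambda_2/n$, the minimization in (2) is that of
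$$Q(\beta)=\tfrac12\beta^T(C+\nu I)\beta-z^T\beta+\mu\,\omega^T\beta .$$

Let $S=\{1,\dots,q\}$ and $\hat S$ be the supports of $\beta^*$ and $\hat\beta$, with $q\ge1$ and $p-q\ge2$. Subscripts $S$ denote subvectors and submatrices, and $\Lambda$ is the smallest eigenvalue of $C_{SS}$. Write
$$\beta_{\min}=\min_{j\in S}\beta_j^*,\qquad g_{\min}=\min_{j\in S}|g_j|,\qquad G=\max_{k\notin S}|g_k|,$$
$$s=\Big(\sum_{j\in S}g_j^{-2}\Big)^{1/2},\qquad r=\Big(\frac{n}{\log(p-q)}\Big)^{1/2}.$$
The quantities called $b_n$ and $c_n$ by LYY are $g_{\min}$ and $Gs/\sqrt q$. Their first two conditions read as follows.

**(C1)** $|C_{jk}|\le\rho$ for $j\in S$ and $k\notin S$, where $\rho=\rho_n$ satisfies $\sqrt q\,\rho\,Gs\le\kappa\Lambda$ for a constant $0<\kappa<1$.

**(C2)** $(\sqrt q+Gs)/(g_{\min}r)\to0$.

Finally, with $C_{SS}$ invertible, define
$$A=C_{SS}+\nu I,\qquad b=A^{-1}(z_S-\mu\omega_S),\qquad R_k=z_k-C_{kS}b\quad(k\notin S).\tag{3}$$
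The gradient of $Q$ at $(b,0)$ vanishes on $S$, and its $k$th coordinate is $\mu\omega_k-R_k$ for $k\notin S$. At any minimizer over $\beta\succeq0$, the gradient is nonnegative and vanishes on the support. Hence
$$\hat S=S\quad\Longrightarrow\quad \hat\beta_S=(1+\nu)b,\quad b\succ0,\quad R_k\le\mu\omega_k\ \text{ for all }k\notin S.\tag{4}$$

## 3. Statistical theory

The remaining hypotheses of LYY involve positive constants $M_1,M_2,M_3$ and exponents $0\le c_1<c_2\le1$ and $0<c_3<c_2-c_1$.

**(C3)** All eigenvalues of $C_{SS}$ lie in $[M_1,M_2]$.

**(C4)** $\beta_{\min}\ge M_3n^{(c_2-1)/2}$.

**(C5)** $q=O(n^{c_1})$, $p=O(e^{n^{c_3}})$, $\nu\to0$ and $\sqrt n\,\nu\|\beta^*\|\to0$.

**(T)** $\lambda_1\propto n^{(1+c_4)/2}$, where $c_3<c_4<c_2-c_1$ and $c_1+c_2>1+c_4$.

The labels (C5) and (T) are ours, for the assumptions listed inside their Theorem 2. For a unit vector $\alpha\in\mathbb R^q$, set
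$$Z_n(\alpha)=\sqrt n\,\alpha^T\,\frac{I+\nu C_{SS}^{-1}}{1+\nu}\,C_{SS}^{1/2}(\hat\beta_S-\beta_S^*).$$

**Definition 1.** The estimator has the *oracle property* if
$$P(\hat S=S)\to1\tag{5}$$
and
$$Z_n(\alpha_n)\to_dN(0,\sigma^2)\quad\text{for every deterministic sequence of unit vectors }\alpha_n.\tag{6}$$

LYY assert (5) and (6) under (C1)–(C5) and (T). In place of (T), we use the following bounds on the deterministic sequence $\mu=\lambda_1/(2n)$.

**(D1)** $(G+1/r)/(r\mu)\to0$.

**(D2)** $\limsup_n\,\mu s/(\Lambda\beta_{\min})<1$.

**(D3)** $\sqrt n\,\mu s\to0$.

Condition (D1) makes the penalty on inactive variables exceed the noise. Conditions (D2) and (D3) keep the shrinkage of active coefficients below the signal and below the standard error, respectively. Sufficient conditions of this form are known for the adaptive lasso: see Huang et al. (2008), and conditions (2.10) and (2.13) of Zhang et al. (2008).

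**Theorem 1.** *Assume (C1)–(C5), (D1) and (D2). With probability tending to one, the minimizer in (2) is unique and $\hat S=S$.*

**Theorem 2.** *Assume (C2)–(C5) and (5). Then (6) holds if and only if (D3) holds, and in that case $\|\hat\beta-\beta^*\|\to_p0$. In particular, (C1)–(C5), (D1) and (D3) imply the oracle property.*

**Remark 1.** Heavy tuning is known to distort the limit law of the adaptive lasso; see Pötscher and Schneider (2008). Theorem 2 gives the exact threshold for the present estimator when selection is consistent.

For coefficients of bounded mean square, we can say what the published tuning rule achieves.

**Corollary 1.** *Assume (C1)–(C5), (T) and $\|\beta^*\|^2=O(q)$.*

*(a) If (D2) holds, so does (5). This is the case whenever $g_{\min}\,n^{(c_2-c_1-c_4)/2}\to\infty$, for instance when $g_{\min}$ is bounded away from zero.*

*(b) The oracle property does not hold.*

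**Theorem 3.** *For each of the following statements, there is a sequence of models satisfying (C1)–(C5) and (T), with $q\asymp n^{c_1}$ and $\log p\asymp n^{c_3}$, for which it is true.*

*(a) Condition (D1) holds, the ratio in (D2) tends to $8$, and $P(\hat S=S)\to0$.*

*(b) Condition (D2) holds, the ratio in (D1) is bounded, and $P(\hat S=S)\to0$.*

*(c) Selection is consistent, but $Z_n(\alpha)\to_p-\infty$ for $\alpha=(1,0,\dots,0)^T$.*

**Remark 2.** Parts (a) and (b) each refute Theorem 2 of LYY, and part (c) refutes their Theorem 3. Parts (a) and (b) also show that neither (D1) nor (D2) can be weakened to boundedness of the ratio concerned.

**Remark 3.** The published proofs use their inequality (A.6), which says that $g_j\ge M_1M_3n^{(c_1+c_2-1)/2}$ for every $j$. It does not follow from the hypotheses: its right side diverges under (T), whereas $g_j\in\{0,1\}$ in Example 3 below. Example 2 shows that adding it as an assumption would not rescue selection consistency.

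## 4. Counterexamples

All three examples use
$$(c_1,c_2,c_3,c_4)=(0.6,\,0.9,\,0.1,\,0.2),\qquad \lambda_1=2n^{0.6},$$
$$q=\lfloor n^{0.6}\rfloor,\qquad d=\lfloor n^{0.1}\rfloor,\qquad p=q+2^d.$$
Thus (T) holds, $\mu=n^{-0.4}$, and $r=\sqrt{n/(d\log2)}\asymp n^{0.45}$. The active coefficients share a common value $t$. The ridge parameter may be any sequence permitted by (C5), zero or positive.

For large $n$, choose orthogonal centered vectors $e_1,\dots,e_{q+d}\in\mathbb R^n$ of norm $\sqrt n$. Let $h_k$, $k\notin S$, run through the $2^d$ vectors
$$d^{-1/2}(\pm e_{q+1}\pm\dots\pm e_{q+d}).$$
Every column defined below is centered and has norm $\sqrt n$. Here we check the hypotheses; the failures are proved in the Appendix.

### 4.1. Example 1

Let $t=\frac12n^{-0.05}$ and $\theta=1/(2\sqrt{q-1})$, and take
$$x_j=e_j\ \ (j<q),\qquad x_q=\tfrac{\sqrt3}{2}e_q-\theta\sum_{j<q}e_j,\qquad x_k=h_k\ \ (k\notin S).$$
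The eigenvalues of $C_{SS}$ are $\frac12$, $1$ and $\frac32$, and $G=0$. So (C1), (C3), (C4) and (D1) hold. We have $g_j=(1-\theta)t$ for $j<q$ and $g_q=(1-\frac12\sqrt{q-1})t$, whence $g_{\min}\sim t$ and $s\sim\sqrt q/t$. The ratio in (C2) is of order $n^{-0.1}$, and the ratio in (D2) tends to $8$.

### 4.2. Example 2

Let $\rho=1/(2\sqrt q)$ and $t\ge2r\mu/(\sigma\rho)$, and take
$$x_j=e_j\ \ (j\in S),\qquad x_k=\rho e_1+\sqrt{1-\rho^2}\,h_k\ \ (k\notin S).$$
Now $C_{SS}=I$, $g_j=t$ on $S$, $g_k=G=\rho t$ off $S$, and $s=\sqrt q/t$. So (C3) holds, and (C1) holds with $\kappa=\frac14$. Since $t$ is at least of order $n^{0.35}$, conditions (C2), (C4) and (D2) hold as well.

For $t=2r\mu/(\sigma\rho)$, the ratio in (D1) tends to $2/\sigma$. For $t=n$, every $g_j$ is at least $\frac12n^{0.7}$, so inequality (A.6) of LYY holds for large $n$.

### 4.3. Example 3

Let $t=1$, and take $x_j=e_j$ on $S$ and $x_k=h_k$ off $S$. Then $C_{SS}=I$, $G=0$, $g_{\min}=1$ and $s=\sqrt q$, so (C1)–(C4) hold.

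This design also shows that the corrected conditions can be met with bounded coefficients and $\log p\asymp n^{0.1}$. If $\lambda_1$ is changed to $n^{0.15}$, the quantities in (D1) and (D3) are both of order $n^{-0.05}$, and Theorem 2 gives the oracle property.

## 5. Concluding remarks

The rate for $\lambda_1$ in (T) is the one used by Zhao and Yu (2006) for the unweighted lasso. With marginal weights, the penalty on an active variable is about $\mu/|g_j|$, and (T) takes no account of the scale of $g$. Conditions (D1) and (D3) do, and under (C1)–(C5) they restore the oracle property.

Two limitations remain. Conditions (D1) and (D2) are sharp in order over the class of models considered, but we do not claim that they are necessary for each design. Also, (D1) and (D3) involve unknown quantities, and we do not claim that every model satisfying (C1)–(C5) admits a $\lambda_1$ meeting both.

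## Appendix: Proofs of theorems

Let $\xi_1,\dots,\xi_m$ be centered Gaussian variables with variances at most $K/n$, for a constant $K$. By the union bound, $\max_i|\xi_i|$ exceeds $a\sqrt{\log(2m)/n}$ with probability at most $(2m)^{1-a^2/(2K)}$. The maximum is therefore $O_p(\sqrt{\log(2m)/n})$.

In particular, $\max_{j\in S}|u_j|=O_p(\sqrt{q/n})$. This is $o_p(g_{\min})$ by (C2), since $r=O(\sqrt n)$. Applying the same bound off $S$, we have
$$\max_{j\in S}\big|\,\omega_j|g_j|-1\big|=o_p(1),\qquad \max_{k\notin S}|u_k|=O_p(1/r).\tag{A.1}$$

**Proof of Theorem 1.** By (3),
$$\delta:=b-\beta_S^*=A^{-1}(u_S-\nu\beta_S^*-\mu\omega_S).\tag{A.2}$$
The Gaussian vector $A^{-1}u_S$ has covariance $\sigma^2A^{-1}C_{SS}A^{-1}/n$, of operator norm at most $\sigma^2/(nM_1)$. For the other two terms we use the Cauchy–Schwarz inequality, with $\|A^{-1}\|\le1/\Lambda$, $\nu\|\beta^*\|=o(n^{-1/2})$ and $\|\omega_S\|=(1+o_p(1))s$. Thus, for any deterministic vectors $v_1,\dots,v_m$ of norm at most $L=O(1)$,
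$$\max_{i\le m}|v_i^T\delta|\le(1+o_p(1))\frac{L\mu s}{\Lambda}+O_p\Big(\sqrt{\frac{\log(2m)}{n}}\Big).\tag{A.3}$$

Apply (A.3) first to the $q$ coordinate vectors, with $L=1$. The last term is $o_p(\beta_{\min})$ by (C4) and $q\le n$. So (D2) gives $\max_j|\delta_j|<\beta_{\min}$, and hence $b\succ0$, with probability tending to one.

Apply it next to the $p-q$ rows $C_{kS}=x_k^TX_S/n$. By (C1) and (C3), we may take $L=\min(\sqrt q\,\rho,\sqrt{M_2})$. Since $R_k=u_k-C_{kS}\delta$ and $1/\omega_k\le G+|u_k|$,
$$\max_{k\notin S}\frac{|R_k|}{\mu\omega_k}\le\Big\{G+O_p\Big(\frac1r\Big)\Big\}\Big\{(1+o_p(1))\frac{Ls}{\Lambda}+O_p\Big(\frac1{r\mu}\Big)\Big\}\le\kappa+o_p(1).$$
Indeed, $GLs/\Lambda\le\kappa$ by (C1), $s/r\le\sqrt q/(g_{\min}r)\to0$ by (C2), and the two products involving $\mu$ are $o_p(1)$ by (D1).

With probability tending to one, then, $\bar b=(b,0)$ is feasible, has support $S$, and satisfies $R_k<\mu\omega_k$ for every $k\notin S$. Expanding the quadratic $Q$ about $\bar b$ gives
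$$Q(\beta)-Q(\bar b)=\tfrac12(\beta-\bar b)^T(C+\nu I)(\beta-\bar b)+\sum_{k\notin S}(\mu\omega_k-R_k)\beta_k .$$
For $\beta\succeq0$, both terms are nonnegative. The second vanishes only if $\beta$ is zero off $S$. The first then vanishes only if $\beta_S=b$, because $A$ is positive definite. So $\bar b$ is the unique minimizer. ∎

**Proof of Theorem 2.** On the event $\hat S=S$, equations (3) and (4) give
$$Z_n(\alpha)=\sqrt n\,\alpha^TC_{SS}^{-1/2}A\Big(b-\frac{\beta_S^*}{1+\nu}\Big)=\sqrt n\,\alpha^TC_{SS}^{-1/2}\Big\{u_S+\frac{\nu}{1+\nu}(C_{SS}-I)\beta_S^*-\mu\omega_S\Big\}.$$
The first term, $W_n=\sqrt n\,\alpha^TC_{SS}^{-1/2}u_S$, is exactly $N(0,\sigma^2)$. The second is $o(1)$ by (C3) and (C5). By (5), therefore,
$$Z_n(\alpha)=W_n-B_n+o_p(1),\qquad B_n=\sqrt n\,\mu\,\alpha^TC_{SS}^{-1/2}\omega_S.\tag{A.4}$$

If (D3) holds, then $|B_n|\le(1+o_p(1))\sqrt n\,\mu s/\sqrt{M_1}=o_p(1)$, which proves (6). Moreover, $E\|u_S\|^2=\sigma^2q/n\to0$. So on $\hat S=S$, equation (A.2) gives
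$$\|\hat\beta-\beta^*\|\le(1+\nu)\|\delta\|+\nu\|\beta^*\|=O_p(\sqrt{q/n})=o_p(1).$$

Conversely, let $w=(1/|g_j|)_{j\in S}$ and $\alpha=C_{SS}^{1/2}w/\|C_{SS}^{1/2}w\|$. By (A.1) and (C3),
$$B_n=\frac{\sqrt n\,\mu\,w^T\omega_S}{\|C_{SS}^{1/2}w\|}\ge(1+o_p(1))\frac{\sqrt n\,\mu s}{\sqrt{M_2}}.$$
If (D3) fails, there are $\eta>0$ and a subsequence along which $P(Z_n(\alpha)\le W_n-\eta)\to1$. Along it, $\liminf P(Z_n(\alpha)\le0)\ge P(W_n\le\eta)>\frac12$, so (6) fails.

Finally, (D3) implies (D2), because $\Lambda\ge M_1$ and $\sqrt n\,\beta_{\min}\to\infty$. The last assertion now follows from Theorem 1. ∎

**Proof of Corollary 1.** The Cauchy–Schwarz inequality gives $q\le s\|g_S\|\le sM_2\|\beta^*\|$, so $1/s=O(q^{-1/2})$. It also gives $G\le\sqrt q\,\rho\|\beta^*\|$. Hence, by (C1),
$$G^2\le\sqrt q\,\rho\,G\|\beta^*\|\le\kappa\Lambda\|\beta^*\|/s=O(1).$$
Under (C5) and (T), $1/r\to0$ and $1/(r\mu)=O(n^{(c_3-c_4)/2})\to0$. Thus (D1) holds. Since $s\le\sqrt q/g_{\min}$,
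$$\mu s/\beta_{\min}=O\big(n^{(c_1+c_4-c_2)/2}/g_{\min}\big),$$
and part (a) follows from Theorem 1.

For part (b), $\sqrt n\,\mu s$ is at least of order $n^{c_4/2}\sqrt q$, so (D3) fails. By Theorem 2, (5) and (6) cannot both hold. ∎

**Proof of Theorem 3.** The hypotheses and the assertions about (D1) and (D2) were checked in Sec. 4.

(a) In Example 1, the last row of $A^{-1}$ is
$$\frac{(\theta,\dots,\theta,\,1+\nu)}{(1+\nu)^2-1/4}.$$
The noise and ridge terms in (A.2) contribute $O_p(n^{-1/2})=o_p(t)$ to $b_q$. Using (A.1) and dropping the negative contribution of $\omega_q$, we get
$$\frac{b_q}{t}\le1-\Big(\frac43+o_p(1)\Big)\frac{\mu\theta(q-1)}{t^2}+o_p(1)=-\frac53+o_p(1),$$
since $\mu\theta(q-1)/t^2\to2$. By (4), $P(\hat S=S)\le P(b_q>0)\to0$.

(b) In Example 2, $z_k=\rho z_1+\sqrt{1-\rho^2}\,h_k^T\varepsilon/n$ for $k\notin S$. On the event $\hat S=S$, we have $z_1-b_1=\nu b_1+\mu\omega_1>0$, and so
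$$R_k=z_k-\rho b_1\ge\sqrt{1-\rho^2}\,h_k^T\varepsilon/n .$$
The variables $e_{q+i}^T\varepsilon/\sqrt n$ are independent $N(0,\sigma^2)$. By the law of large numbers,
$$\max_{k\notin S}\frac{h_k^T\varepsilon}{n}=\frac1{n\sqrt d}\sum_{i=1}^d|e_{q+i}^T\varepsilon|=\Big(\sqrt{\frac2\pi}+o_p(1)\Big)\sigma\sqrt{\frac dn}.$$
On the other hand, $g_k=G\ge2r\mu/\sigma\to\infty$ for every $k\notin S$, so (A.1) yields
$$\max_{k\notin S}\mu\omega_k=(1+o_p(1))\frac\mu G\le\Big(\frac{\sqrt{\log2}}2+o_p(1)\Big)\sigma\sqrt{\frac dn}.$$
Since $\rho\to0$ and $\sqrt{2/\pi}>\frac12\sqrt{\log2}$, the last requirement in (4) forces $P(\hat S=S)\to0$.

(c) In Example 3, with $\lambda_1=2n^{0.6}$, selection is consistent by Corollary 1(a). For $\alpha=(1,0,\dots,0)^T$, the bias in (A.4) is
$$B_n=\sqrt n\,\mu\omega_1=(1+o_p(1))\,n^{0.1}.$$
Hence $Z_n(\alpha)\to_p-\infty$. ∎
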